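# How Much Robustness Can Black-Box Hardness Buy over Product Distributions?

Claude

*Autonomous unpublished manuscript*

## Abstract

On the uniform distribution over the $n$-dimensional cube, concentration of measure rules out robust classification beyond Hamming radius $O(\sqrt n)$. Mahloujifar and Mahmoody showed that polynomial-time black-box attackers reach this limit. A given task, however, may lose all of its robust classifiers at a much smaller radius. We ask whether bounded attackers can be resisted between the two radii.

We show that they can be, over essentially the whole range. For every $r(n)\to\infty$ there is a binary task on the uniform distribution with two properties. *Every* classifier has adversarial risk at least $1/2-o(1)$ at radius $r(n)$. Yet one classifier has risk $o(1)$ at radius $n^{1/2-o(1)}$ against all polynomial-size black-box attackers. Neither radius can be improved, except for the $o(1)$ in the exponent. For Gaussian instances and every $\ell_p$ norm with $p\ne2$, including $\ell_\infty$, we obtain a gap of $n^{|1/p-1/2|}$ up to logarithmic factors.

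The results are unconditional. The classifier that resists $q$ queries is a constant-depth threshold circuit of size $\mathrm{poly}(q)$. Like a random oracle, it also has a stateful implementation whose running time is a fixed polynomial.

## 1 Introduction

An evasion attacker receives a test instance $x$ and looks for a nearby point that the classifier labels wrongly. When the instance distribution is concentrated, such points exist for geometric reasons. For example, on the uniform distribution over the cube, most points lie within Hamming distance $O(\sqrt n)$ of any set of constant measure [DMM18, MDM19].

**Can the attacker find these points?** Mahloujifar and Mahmoody [MM19] asked whether a classifier could be safe because its adversarial examples are hard to find. For product distributions under Hamming distance, they gave a polynomial-time black-box attack with budget $O(\sqrt n)$. Etesami, Mahloujifar and Mahmoody [EMM20] obtained the optimal dependence on the measure of the target set. Beigi, Etesami, Mahmoody and Najafi [BEMN25] proved the analogue for Gaussian space. These results suggest that hardness is of no use on product distributions.

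**Can the attacker match the limit of a given task?** The attacks above match the concentration bound, which is the same for all tasks. Each task also has its own limit, namely the radius at which its best classifier fails against an unbounded attacker. To benefit from hardness, a classifier only needs to beat that limit. Garg, Jha, Mahloujifar and Mahmoody [GJMM20] asked whether this happens for any task, and Głuch and Urbanke [GU21] raised the same possibility for query-bounded attackers. We study it in the setting of [MM19], where the instances cannot carry signatures or any other planted structure.

> *Is there a task over a product distribution on which every classifier is vulnerable, while some classifier resists all efficient black-box attackers at a much larger radius?*

### 1.1 Our Results

The answer is yes, and on the cube the gap is essentially as large as it could be.

**Theorem 1.1 (Informal: the uniform distribution).** *For every $r(n)\to\infty$ there is a concept $c:\{-1,1\}^n\to\{0,1\}$ such that, under the uniform distribution:*

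- *Against an unbounded attacker who flips $r(n)$ bits, every classifier errs with probability at least $1/2-o(1)$.*
- *Against any polynomial-size black-box attacker who flips $n^{1/2-o(1)}$ bits, the classifier $h=c$ errs with probability $o(1)$.*

See Corollary 3.2 for the formal statement. A constant classifier has adversarial risk about $1/2$ on this task, so the first item says that no classifier has nontrivial robustness. In particular, no certified defense can account for the security in the second item.

Both radii are tight (Proposition 3.4). At constant radius an efficient attacker can search the whole ball, and at radius $O(\sqrt n)$ the attack of [MM19] succeeds.

**Theorem 1.2 (Informal: Gaussian instances).** *Let $p\in[1,\infty]$ with $p\neq2$. For standard Gaussian instances and $\ell_p$ perturbations, the same separation holds with a ratio of $n^{|1/p-1/2|}/\mathrm{polylog}(n)$ between the radii. For $\ell_\infty$, every classifier fails at radius $\widetilde O(1/\sqrt n)$, while one resists efficient attackers at radius $1/\mathrm{polylog}(n)$.*

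See Corollary 3.3. Both theorems follow from Theorem 3.1, which is quantitative in the number of queries.

**Scope of the results.** Our attackers choose their queries adaptively after seeing $x$, and may query anywhere in the space. They may use unlimited time between queries, and may hold advice that depends on $c$. The restriction to black-box access is essential, however. The circuit that resists $q$ queries has more than $q$ gates, and an attacker who reads all of it can break it. We also make no claim that the concept can be learned efficiently.

**Further related work.** The separations of [GJMM20] attach digital signatures to the instances. They show that a particular classifier, or every classifier produced by an efficient learner, is vulnerable to unbounded attackers. The separation of [GJM+22] covers all classifiers with few parameters. The query lower bounds of [GU21] include ones for specific learners on tasks with well-separated classes, and their attacker must finish querying before it sees the test point. Our lower bound covers all classifiers, and our instances are uniform or Gaussian. The works [BPR18, DNV19] study a different effect of hardness, in which a robust classifier exists but cannot be found.

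**Definitions of adversarial examples.** We count an attack as successful when $h(z)\ne c(x)$ for the perturbed point $z$, as in [FMS15, GJMM20, GU21]. The error-region definition of [MM19] asks for $h(z)\neq c(z)$. Under that definition $h=c$ is always robust, so no statement about all classifiers is possible. Remark 3.5 gives the consequence of our theorem for error regions.

### 1.2 Technique: Hiding a Short Matching

To defeat every classifier, we match almost all points in close pairs with opposite labels. This is the optimal transport lower bound of [BCM19, PJ20]. The difficulty is to hide each point's partner. The partners are typical points, so they cannot be placed in a secret set of negligible measure.

One could let the label depend on a *switch*, such as the majority of a few secret coordinates. But random noise flips the switch, and a binary search then locates it. One could also use a different switch in each cell of a robust partition. But an attacker who detects the walls of the cell can walk inside it until the switch flips. So the region where a switch matters must itself be invisible, and from both ends of the pair.

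#### 1.2.1 Ideas behind the Proof of Theorem 1.1

We use three kinds of random sets, which react to noise at three different speeds.

- A *fast window* $A$ is a rare set that a point leaves after very little noise.
- A *slow window* $B$ is a rare set that a point leaves only after much more noise.
- A *switch* $S$ has measure $1/2$, and a typical point needs still more noise to cross it.

Under worst-case perturbations the order changes. The windows depend on all coordinates and withstand nearly $\sqrt n$ flips, while a few well-chosen flips cross the switch. The concept is the parity of many independent *units*

$$U=A\setminus\bigcup_b\,(B_b\cap S_b).$$

Suppose that $x\in A$ lies in exactly one $B_b$. Crossing $S_b$ then changes the label, and this gives the matching. Neither end of the pair can see the switch.

- If $x\notin S_b$, a query must land in $B_b\cap S_b$ to notice it. A query near $x$ does not cross $S_b$, and a query far enough to cross it has left $B_b$.
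- If $x\in S_b$, a query must land in $U$. A query near $x$ is still in $B_b\cap S_b$, and a query far enough to leave that set has left $A$.

We can therefore delete these parts of the concept without the attacker noticing. What remains is constant on a large ball around $x$. The deleted parts depend on $x$, which is why this does not produce one classifier that is robust everywhere.

Several ingredients are borrowed. Hiding a small function under layers of rare random terms resembles the monotonicity testing lower bounds of [BB16, CWX17]. The windows use the shifted Gaussian projections of [DIIM04]. We handle advice by salting [CDGS18] and a moment argument in the style of [IK10].

## 2 Preliminaries

**General notation.** We write $\log$ for the base-2 logarithm. In a metric probability space $(\mathcal X,\mu,\mathsf d)$, the closed ball of radius $R$ around $x$ is $\mathrm{Ball}_R(x)$. A set *separates* two points if it contains exactly one of them. It *cuts* a ball if it separates two points of the ball. Concepts, classifiers and attackers are assumed measurable, and measures are completed.

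**The three settings.** We use the following spaces. The number $\Lambda$ is the radius at which concentration takes effect, and $n^\kappa$ is the gap we aim for.

| Setting | $(\mathcal X,\mu,\mathsf d)$ | $\Lambda$ | $\kappa$ |
|---|---|---|---|
| Cube | $\{-1,1\}^n$, uniform, Hamming | $\sqrt n$ | $1/2$ |
| Gaussian, $1\le p<2$ | $\mathbb R^n$, $N(0,I_n)$, $\ell_p$ | $n^{1/p-1/2}$ | $1/p-1/2$ |
| Gaussian, $2<p\le\infty$ | $\mathbb R^n$, $N(0,I_n)$, $\ell_p$ | $1$ | $1/2-1/p$ |

### 2.1 Basic Definitions for Attackers

**Definition 2.1 (Risk against unbounded and bounded attackers).** Let $h,c:\mathcal X\to\{0,1\}$. The *adversarial risk* at radius $r$ is

$$\mathsf{AdvRisk}_r(h,c)=\Pr_{x\gets\mu}\big[\exists z\in \mathrm{Ball}_r(x):\ h(z)\ne c(x)\big].$$

A *$q$-query attacker* is a randomized oracle algorithm $\mathsf{Att}$ that makes at most $q$ queries. Its running time is unrestricted. The risk against it at radius $R$ is

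$$\mathsf{Risk}^{\mathsf{Att}}_R(h,c)=\Pr_{x\gets\mu,\ z\gets \mathsf{Att}^{h,c}(x)}\big[z\in \mathrm{Ball}_R(x)\text{ and }h(z)\ne c(x)\big].$$

An attacker can sample from $\mu$ on its own, so a labeled example costs it one query. We prove security against any family of $2^q$ attackers at once. This covers an algorithm with $q$ bits of advice about $c$. For large $q\ge n$, it also covers all Boolean oracle circuits with at most $\sqrt q$ wires.

## 3 Separations from Hidden Matchings

We first state the main theorem and derive its consequences. Its proof is in Section 4.

**Theorem 3.1 (Hidden matchings).** *Fix one of the three settings and $\alpha\in(0,1/2)$. There is a constant $C_\alpha$ such that the following holds for all sufficiently large $n$, all integers $q\ge n$, and all $\Gamma$ with $(\log q)^3\le\Gamma\le n^{\kappa/24}$. Let*

$$R=\Lambda\,\Gamma^{-15},\qquad r=\begin{cases}\lceil C_\alpha\log q/\log\Gamma\rceil&\text{on the cube,}\\ \Lambda\, n^{-\kappa}\,\Gamma^{8}&\text{in the Gaussian settings.}\end{cases}$$

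*There is a distribution over concepts $c:\mathcal X\to\{0,1\}$ such that, for every family $\mathcal A$ of at most $2^q$ many $q$-query attackers, the following hold together with probability at least $1/3$.*

1. **Every classifier is vulnerable.** *There are a set $G$ with $\mu(G)\ge1-\alpha$ and a measure-preserving involution $T$ of $G$ such that $\mathsf d(x,Tx)\le2r$ and $c(Tx)\neq c(x)$ for all $x\in G$. Every $h$ satisfies $\mathsf{AdvRisk}_r(h,c)\ge(1-\alpha)/2$.*
2. **One classifier is secure.** *Every $\mathsf{Att}\in\mathcal A$ satisfies $\mathsf{Risk}^{\mathsf{Att}}_R(c,c)\le\alpha$.*
3. **Size.** *The concept is computed by a constant-depth threshold circuit of size $q^{O(1)}$. In the Gaussian settings, the circuit is applied after each coordinate is clipped to an interval.*

*Moreover, a stateful randomized algorithm over the reals can simulate oracle access to the random $c$ exactly. It answers $j$ queries in expected time $\mathrm{poly}(n,j)$, where the polynomial does not depend on $q$ or $\Gamma$.*

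### 3.1 Security against All Efficient Attackers

**Corollary 3.2 (The cube).**

1. *For all constants $\alpha,\varepsilon\in(0,1/4]$ and $a\in\mathbb N$, there are a constant $r$ and polynomial-size circuits $c_n$ with the following properties for large $n$. Every $h$ has $\mathsf{AdvRisk}_r(h,c_n)\ge(1-\alpha)/2$. Every oracle circuit $\mathsf{Att}$ of size $n^a$ has $\mathsf{Risk}^{\mathsf{Att}}_{n^{1/2-\varepsilon}}(c_n,c_n)\le\alpha$.*
2. *For every $r(n)\to\infty$ there are concepts $c_n$ and radii $R(n)=n^{1/2-o(1)}$ with the following properties. Every $h$ has $\mathsf{AdvRisk}_{r(n)}(h,c_n)\ge1/2-o(1)$. Every polynomial-size family of oracle circuits has $\mathsf{Risk}^{\mathsf{Att}}_{R(n)}(c_n,c_n)=o(1)$.*

*Proof.* For the first part, apply Theorem 3.1 with $q=n^{2a}$ and $\Gamma=n^{\varepsilon/15}$. For the second, apply the first part with $\alpha=\varepsilon=1/a$ for each $a\ge4$. This gives a radius $r_a$ that works for all $n\geq n_a$. Now let $a=a(n)$ tend to infinity slowly enough that $n_a\le n$ and $r_a\le r(n)$. ∎

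**Corollary 3.3 (Gaussian space).** *Fix $p\ne2$ and $\alpha\in(0,1/2)$. There are concepts $c_n$ such that, for large $n$, every classifier has adversarial risk at least $(1-\alpha)/2$ at $\ell_p$ radius $\Lambda n^{-\kappa}\,\mathrm{polylog}(n)$. At radius $\Lambda/\mathrm{polylog}(n)$, the risk of $h=c_n$ against any polynomial-time attacker with polynomial advice is at most $\alpha$ for large $n$.*

*Proof.* Take $q=\lceil n^{\log n}\rceil$ and $\Gamma=(\log q)^3$. Let $\mathcal A$ consist of all $q$-query programs whose length, including advice, is less than $q$. ∎

### 3.2 Optimality and Further Consequences

**Proposition 3.4 (Both radii are tight).** *Let $h,c$ be Boolean functions on the cube.*

1. *If $r\le R$ and $q>(n+1)^r$, then some $q$-query attacker has $\mathsf{Risk}_R^{\mathsf{Att}}(h,c)\ge\mathsf{AdvRisk}_r(h,c)$.*
2. *If each label of $c$ has probability at least $0.45$, then some polynomial-size attacker has $\mathsf{Risk}^{\mathsf{Att}}_{1400\sqrt n}(h,c)>0.1$.*

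*Proof.* For the first part, query $c$ at $x$ and $h$ on all of $\mathrm{Ball}_r(x)$.

For the second, we may assume $\Pr[h\ne c]\le0.1$, since otherwise the attacker can output $x$. Then $h$ takes each value with probability between $1/3$ and $2/3$. We use [MM19, Theorem 3.1]: for a set of constant measure $m$ and a constant $\rho\in(m,1)$, a polynomial-time algorithm with a membership oracle moves a random point into the set with probability at least $\rho$, changing at most $(2/m)\sqrt{n\ln(2/(1-\rho))}$ coordinates on average.

Run this algorithm with $\rho=0.99$ on both $h^{-1}(0)$ and $h^{-1}(1)$. Each run has average budget below $14\sqrt n$. By Markov's inequality, both runs succeed within radius $1400\sqrt n$ with probability at least $0.96$. One of the two outputs then has a label different from $c(x)$. ∎

In particular, for $\Gamma=n^{\Omega(1)}$ the radius $r=O(\log q/\log n)$ of Theorem 3.1 is optimal up to a constant factor.

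**Remark 3.5 (Computational concentration).** Take $h\equiv0$, so that the error region is $c^{-1}(1)$ and has measure about $1/2$. An unbounded attacker moves a $1-\alpha$ fraction of all points into this region within distance $2r$. The resulting distribution has density at most $2$ with respect to $\mu$, so the attack does not rely on rare points. A bounded attacker gains at most $\alpha$ even at radius $R$. Thus, for an individual set, the $O(\sqrt n)$ guarantee of [MM19, EMM20] can be nearly the best possible although a transport of distance $\omega(1)$ exists.

**Remark 3.6 (Other product distributions).** Items 1 and 2 for the cube, with the involution replaced by a coupling, extend to Hamming distance on any product distribution in which each block has an event of probability $1/2$. Examples are $[0,1]^n$ and the Gaussian. Compose $c$ with the indicators of these events. An attacker on the product is simulated on the cube by sampling the blocks given their indicators. The coupling resamples each block whose indicator is changed by $T$, conditioned on the new indicator.

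## 4 Product Spaces Contain Hidden Matchings

We prove Theorem 3.1 in two steps. First we build the concept from random sets with promised properties. Then we construct those sets in each setting. Throughout,

$$\lambda=\lceil e\ln(8/\alpha)\rceil,\qquad\eta=\frac{\alpha}{48\lambda},\qquad k=\Big\lceil\log\frac{(q+2)^2}{\eta}\Big\rceil,\qquad\nu=2^{-k}.$$

Thus $\lambda$ and $\eta$ are constants, and $(q+2)^2\nu\le\eta$. For large $n$ we also have $2r\le R$. Indeed, $r\le\Gamma$ and $R\ge\Gamma^9$ on the cube, and $R/r\ge\Gamma$ in the Gaussian settings.

### 4.1 The Concept from Promised Random Sets

**Definition 4.1 (Promised sets).** We are given:

- a function $D:\mathcal X^2\to[0,\infty)$ and thresholds $t_A\le t_B$;
- a random set $A$, the *fast window*;
- a random set $B$ with a subset $B^\circ$, the *slow window*;
- a random triple $(S,S^\circ,\sigma)$, the *switch*, where $S,S^\circ\subseteq\mathcal X$ and $\sigma$ is a $\mu$-preserving involution of $\mathcal X$;
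- a fixed map $\mathsf{addr}:\mathcal X\to\{0,1\}^k$, the *address*.

They satisfy the following properties. Unless we write $x\gets\mu$, each property holds for all fixed $x$ and $z$.

- **(P1) Windows are robust.** For $W\in\{A,B\}$, the probability $p_W=\Pr[x\in W]$ is positive and does not depend on $x$. Also $\Pr[W\text{ cuts }\mathrm{Ball}_R(x)]\le\eta p_W$.
- **(P2) Far points leave.** For $W\in\{A,B\}$, if $D(x,z)\ge t_W$ then $\Pr[x,z\in W]\le\nu p_W$.
- **(P3) Near points stay in the slow window.** We have $\Pr[x\in B\setminus B^\circ]\le\eta p_B$. If $D(x,z)<t_A$ then $\Pr[x\in B^\circ,\ z\notin B]\le\nu p_B$.
- **(P4) Near points do not cross the switch.** We have $\Pr[x\in S]=1/2$. If $D(x,z)<t_B$ then $\Pr[x\in S^\circ\text{ and }S\text{ separates }x,z]\le\nu$. For $x\gets\mu$, we have $\Pr[x\notin S^\circ]\le\eta$.
- **(P5) The switch is fragile.** With probability at least $1-\eta$ over the switch and $x\gets\mu$, the set $S$ separates $x$ and $\sigma x$, and also $\mathsf d(x,\sigma x)\le2r$ and $D(x,\sigma x)<t_B$.
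- **(P6) The address is robust.** Each address has probability $\nu$ under $\mu$. For $x\gets\mu$, the address is constant on $\mathrm{Ball}_R(x)$ with probability at least $1-\eta$.

**Construction 4.2 (The concept).** A *table* is sampled as follows, with all choices independent. Draw a Poisson number of units, with mean $\lambda/p_A$. Unit $a$ receives a fast window $A_a$ and a Poisson number of *gates*, with mean $1/p_B$. Gate $(a,b)$ receives a slow window $B_{ab}$ and a switch $(S_{ab},S^\circ_{ab},\sigma_{ab})$. The table computes

$$f(x)=\bigoplus_a\mathbf 1\Big[x\in A_a\setminus\bigcup_b\,(B_{ab}\cap S_{ab})\Big].$$

Sample an independent table $f_j$ for each $j\in\{0,1\}^k$, and let $c(x)=f_{\mathsf{addr}(x)}(x)$.

Call unit $a$ *active* at $x$ if $x\in A_a$, and call gate $(a,b)$ *active* if $x\in A_a\cap B_{ab}$. For every $x$, a table has on average $\lambda$ active units and $\lambda$ active gates.

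Let $\mathsf{Cut}$ be the event that $\mathrm{Ball}_R(x)$ is cut by some fast window, or by some slow window of a unit active at $x$. By (P1) and a union bound,

$$\Pr[\mathsf{Cut}]\le2\lambda\eta.\tag{1}$$

Outside $\mathsf{Cut}$, all points of the ball have the same active units and gates.

We begin with the matching.

**Claim 4.3.** *Item 1 of Theorem 3.1 holds with probability at least $3/4$.*

*Proof.* The *profile* of $x$ consists of its address together with its active units and gates in the table of that address. Call a unit *pivotal* at $x$ if it has exactly one active gate. If there is a pivotal unit, let $(a,b)$ be the active gate of the first one, and put $Tx=\sigma_{ab}x$. The gate $(a,b)$ is determined by the profile.

Let $G$ be the set of points $x$ that have a pivotal unit and satisfy:

1. $\mathsf d(x,Tx)\le2r$;
2. $Tx$ has the same profile as $x$;
3. among the switches of the active gates, $S_{ab}$ separates $x$ and $Tx$, and no other does.

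If $x\in G$, then $Tx$ selects the same gate, so $T(Tx)=x$. The three conditions are symmetric, so $Tx\in G$. Splitting $G$ according to the selected gate gives finitely many $T$-invariant pieces. On each piece $T$ agrees with one $\mu$-preserving involution, so $T$ preserves measure. Passing from $x$ to $Tx$ changes the value of unit $a$ and of no other unit. Hence $c(Tx)\ne c(x)$.

We now bound the probability that $x\notin G$, over $x\gets\mu$ and $c$.

- The number of pivotal units is Poisson with mean $\lambda/e$. It is zero with probability $e^{-\lambda/e}\le\alpha/8$.
- By (1) and (P6), the profile is constant on $\mathrm{Ball}_R(x)$ except with probability $2\lambda\eta+\eta$.
- The choice of $(a,b)$ does not depend on the switches. So the conclusion of (P5) fails for the chosen switch with probability at most $\eta$.
- Given $x$ and the windows, the switches of the other active gates are independent of $Tx$. By (P4), the probability that $D(x,Tx)<t_B$ and one of them separates $x$ from $Tx$ is at most $\lambda(\eta+\nu)$.

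Since $2r\le R$, we have $x\in G$ whenever none of these failures occurs. Therefore $\mathbb E[1-\mu(G)]\le\alpha/8+6\lambda\eta=\alpha/4$. By Markov's inequality, $\mu(G)\ge1-\alpha$ with probability at least $3/4$.

Finally, let $h$ be any classifier, and let $V$ be the set of points counted by $\mathsf{AdvRisk}_r(h,c)$. For $x\in G$ there is a point $z$ within distance $r$ of both $x$ and $Tx$. (On the cube, $r$ is an integer.) The label $h(z)$ differs from $c(x)$ or from $c(Tx)$, so $V$ contains $x$ or $Tx$. Since $T$ preserves measure, $\mu(V)\ge\mu(G)/2$. ∎

The next claim is the core of the security proof.

**Claim 4.4.** *For a random table $f$ and every $q$-query attacker,*

$$\Pr_{f,\ x\gets\mu,\ z\gets\mathsf{Att}^f(x)}\big[z\in \mathrm{Ball}_R(x)\text{ and }f(z)\ne f(x)\big]\le5\lambda\eta .$$

*Proof.* Call an active unit $a$ *blocked* if $x\in B_{ab}\cap S_{ab}$ for some $b$. Define a pruned table $f^x$ by two kinds of deletions:

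- delete every blocked unit;
- from every active unit that is not blocked, delete all active gates.

Then $f^x(x)=f(x)$. Outside $\mathsf{Cut}$, the function $f^x$ is constant on $\mathrm{Ball}_R(x)$. Indeed, inactive units vanish on the ball. Each remaining active unit equals $1$ on the ball, because its fast window contains the ball and its remaining slow windows miss it.

Run the attacker on $x$ with oracle $f^x$. Let $Z$ be the set of its queries together with its output, so $|Z|\le q+1$. If $f$ and $f^x$ agree on $Z$, then the run with oracle $f$ is identical, and outside $\mathsf{Cut}$ the attacker fails. It remains to bound the probability of a disagreement on $Z$.

Call an active gate *shallow* if $x\notin B^\circ_{ab}$ or $x\notin S^\circ_{ab}$. By (P3) and (P4), a shallow gate exists with probability at most $2\lambda\eta$.

Now condition on the following data:

- the point $x$ and the attacker's coins;
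- the numbers of units and gates;
- all the bits $\mathbf 1[x\in A_a]$, $\mathbf 1[x\in B_{ab}]$ and $\mathbf 1[x\in S_{ab}]$;
- all windows and switches that were not deleted.

The bits determine what is deleted, and the data determine $f^x$ and $Z$. Each deleted window or switch has its original distribution, conditioned only on its own bit. For a switch, this conditioning increases probabilities by a factor of at most $2$.

Fix $z\in Z$. If $f(z)\neq f^x(z)$, then one of the following happens.

*Case 1: a blocked unit $a$ equals $1$ at $z$.* Let $(a,b)$ be the first gate with $x\in B_{ab}\cap S_{ab}$. Then $z\in A_a$ and $z\notin B_{ab}\cap S_{ab}$. If $D(x,z)\ge t_A$, the event $z\in A_a$ has conditional probability at most $\nu$, by (P2). If $D(x,z)<t_A$, then also $D(x,z)<t_B$. By (P3) and (P4), the conditional probability that the gate is not shallow and $z\notin B_{ab}\cap S_{ab}$ is at most $\nu+2\nu$.

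*Case 2: a deleted gate $(a,b)$ of an unblocked unit has $z\in B_{ab}\cap S_{ab}$.* Here $x\in B_{ab}$ and $x\notin S_{ab}$. If $D(x,z)\ge t_B$, the event $z\in B_{ab}$ has conditional probability at most $\nu$, by (P2). If $D(x,z)<t_B$, then by (P4) the conditional probability that the gate is not shallow and $z\in S_{ab}$ is at most $2\nu$.

Each event in the two cases belongs to a different active gate, and the expected number of active gates is $\lambda$. So the probability of a disagreement on $Z$ with no shallow gate is at most $3\lambda(q+1)\nu\le\lambda\eta$. Adding the probabilities of $\mathsf{Cut}$ and of a shallow gate gives $5\lambda\eta$. ∎

The address lets us fix one concept for all attackers in the family.

**Claim 4.5.** *Item 2 of Theorem 3.1 holds with probability at least $3/4$.*

*Proof.* Fix an attacker. Put $\rho(c)=\mathsf{Risk}_R^{\mathsf{Att}}(c,c)$ and $u=q+2$. Then $\mathbb E[\rho(c)^u]$ is the probability of winning $u$ games against the same random $c$, with independent instances and coins.

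Play the games in order. After each game, reveal the whole tables at the addresses of its instance, its queries and its output. The instances, coins and revealed tables determine the outcomes so far. Conditioned on them, the unrevealed tables are independent and have their original distribution.

Consider the next game, with instance $x$. At most $u^2$ tables have been revealed. By (P6), the table at $\mathsf{addr}(x)$ is among them with probability at most $u^2\nu\le\eta$, and the address varies on $\mathrm{Ball}_R(x)$ with probability at most $\eta$.

Let $f$ be the table at $\mathsf{addr}(x)$ if it is unrevealed, and a new independent table otherwise. Then $f$ is independent of $x$ and of all the other tables. We may treat those tables as part of the attacker's coins, which gives a $q$-query attacker against $f$. Outside the two exceptional events, a win against $c$ is a win against $f$. By Claim 4.4, the conditional probability of a win is at most $5\lambda\eta+2\eta\le7\lambda\eta$.

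Hence $\mathbb E[\rho(c)^u]\le(7\lambda\eta)^u$, and Markov's inequality gives $\Pr[\rho(c)>14\lambda\eta]\le2^{-q-2}$. Since $14\lambda\eta<\alpha$, a union bound over $\mathcal A$ proves the claim. ∎

### 4.2 Constructing the Promised Sets

Set

$$t_B=\Gamma^{-2},\quad\omega_B=\Gamma^{-4},\quad t_A=\Gamma^{-5},\quad\omega_A=\Gamma^{-7},\quad K=\Gamma^{14},\quad L=\lceil k/\log\Gamma\rceil .$$

For large $n$, the assumptions of Theorem 3.1 give

$$\log n\le k\le3\log q,\qquad k^2\le\Gamma\le n^{1/48},\qquad L\le\min\Big\{k,\ \frac{6\log q}{\log\Gamma}\Big\},\qquad 2^k\le\Gamma^{L}\le q^4.$$

In particular, $k\to\infty$ uniformly in $q$ and $\Gamma$. All estimates below are for sufficiently large $n$.

Let $\pi$ clip each coordinate to $[-k,k]$. This map is the identity on the cube, and it does not increase any $\ell_p$ distance. Define

$$D(x,z)=\|\pi x-\pi z\|_2/\sqrt n .$$

A *random direction of density $\beta$* is a vector $w$ with coordinates $w_i=\xi_ig_i/\sqrt{\beta n}$, where the $\xi_i\sim\mathrm{Bernoulli}(\beta)$ and $g_i\sim N(0,1)$ are independent. It is *dense* if $\beta=1$ and *sparse* if $\beta=K/n$. Both kinds react in the same way to a perturbation chosen independently of them.

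**Lemma 4.6.** *Let $w$ be dense or sparse, let $t\in[t_A,1]$, and let $Y=\langle w,\pi z-\pi x\rangle$.*

1. *If $D(x,z)\ge t$, then $Y\bmod1$ lies in any given arc of length $\omega$ with probability at most $2\omega/t+e^{-k^2}$.*
2. *If $D(x,z)<t$, then $\Pr[|Y|\ge s]\le2e^{-s^2/(8t^2)}+e^{-k^2}$ for every $s>0$.*

*Proof.* Let $v=\pi z-\pi x$. Given $\xi$, the variable $Y$ is a centered Gaussian with variance $V=\sum_i\xi_iv_i^2/(\beta n)$, and $\mathbb EV=D(x,z)^2$.

In the dense case $V$ equals its mean. In the sparse case $V$ is a sum of independent terms in $[0,4k^2/K]$. By the Chernoff bounds, the event $V<t^2/4$ in part 1 and the event $V>4t^2$ in part 2 each have probability at most $\exp(-t^2K/(16k^2))$. This is at most $e^{-k^2}$, since $t^2K\ge\Gamma^4\ge k^8$.

Part 2 now follows from the Gaussian tail bound. For part 1, recall that a unimodal density $\varphi$ satisfies $\sum_{m\in\mathbb Z}\varphi(y+m)\le1+\max\varphi$. So when $V\ge t^2/4$, the density of $Y\bmod1$ is at most $1+1/t\le2/t$. ∎

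**Construction 4.7 (Windows).** Draw independent directions $w^1,\dots,w^L$. They are dense on the cube and for $p<2$, and sparse for $p>2$. Draw independent uniform shifts $\tau_1,\dots,\tau_L\in[0,1)$. The *phases* of $x$ are

$$\phi_j(x)=\big(\langle w^j,\pi x\rangle+\tau_j\big)\bmod1 .$$

A window of width $\omega$ is the set of points whose phases all lie in $[0,\omega)$. The fast window has width $\omega_A$, and the slow window has width $\omega_B$. The subset $B^\circ$ consists of the points whose phases all lie in $[\theta\omega_B,(1-\theta)\omega_B)$, where $\theta=\eta/(2k)$.

**Claim 4.8.** *These windows satisfy (P1), (P2) and (P3).*

*Proof.* For fixed $x$, the phases are independent and uniform, and they are independent of the directions. In particular, $p_W=\omega^L$ for a window $W$ of width $\omega$.

*(P1).* Let $\Delta_j$ be the supremum of $|\langle w^j,\pi z-\pi x\rangle|$ over $z\in\mathrm{Ball}_R(x)$. For a dense direction, $\mathbb E\|w\|_\infty\le\sqrt{2\ln(2n)/n}\le k/\sqrt n$. On the cube and for $p<2$, points of the ball satisfy $\|z-x\|_1\le2R\sqrt n/\Lambda$. In these settings, therefore, $\mathbb E\Delta_j\le2kR/\Lambda$. For $p>2$ we have $\|z-x\|_\infty\le R$, so $\mathbb E\Delta_j\le R\,\mathbb E\|w\|_1\le R\sqrt K$. In every setting,

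$$\mathbb E\Delta_j\le\Gamma^{-8}\le\omega/\Gamma .$$

Given the directions, $W$ meets the ball with probability at most $\prod_j(\omega+2\Delta_j)$. It contains the ball with probability at least $\prod_j\max\{\omega-2\Delta_j,0\}$. The $\Delta_j$ are independent and $L/\Gamma\le1/k$, so

$$\Pr[W\text{ cuts }\mathrm{Ball}_R(x)]\le\omega^L\big((1+2/\Gamma)^L-(1-2/\Gamma)^L\big)\le\eta\,\omega^L .$$

*(P2).* Condition on the phases of $x$. Both windows have $\omega_W/t_W=\Gamma^{-2}$. By Lemma 4.6, each phase of $z$ lies in $[0,\omega_W)$ with probability at most $2\Gamma^{-2}+e^{-k^2}\le\Gamma^{-1}$. These $L$ events are independent, and $\Gamma^{-L}\le\nu$.

*(P3).* First, $\Pr[x\in B\setminus B^\circ]\le2\theta Lp_B\le\eta p_B$. Next, if $x\in B^\circ$ and $z\notin B$, then $|\langle w^j,\pi z-\pi x\rangle|\ge\theta\omega_B$ for some $j$. We have $\theta\omega_B/t_A=\theta\Gamma\ge\eta k/2$. By Lemma 4.6, the probability of this event given $x\in B^\circ$ is at most

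$$k\big(2e^{-\eta^2k^2/32}+e^{-k^2}\big)\le2^{-k}.\qquad∎$$

We construct the switch separately for the cube and for Gaussian space.

**Claim 4.9.** *On the cube, there is a switch satisfying (P4) and (P5), with $C_\alpha=15\eta^{-3/2}$.*

*Proof.* Let $m$ be the least odd integer with $m\ge(4L/\eta)^2$. Then $m\le(5L/\eta)^2\le\Gamma^2$. Choose a uniformly random set $I$ of $m$ coordinates, and let $s(x)=\sum_{i\in I}x_i$. A fair coin decides whether $S$ is $\{s>0\}$ or its complement. Let $S^\circ=\{|s|\ge2L\}$.

By [BTK51], the cube $\{-1,1\}^I$ can be partitioned into symmetric chains. Along such a chain, each step changes one coordinate from $-1$ to $1$, and the sums run through $-j,-j+2,\dots,j$ for some $j$. Let $\sigma$ replace $x_I$ by the point of its chain with the opposite sum, leaving the other coordinates fixed. This map is an involution of the cube, so it preserves the uniform measure. It moves $x$ by Hamming distance $|s(x)|$.

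*(P4).* The coin gives $\Pr[x\in S]=1/2$. Each value of $s$ has probability at most $1/\sqrt m$ under $\mu$, so $\Pr[x\notin S^\circ]\le2L/\sqrt m\le\eta$.

If $D(x,z)<t_B$, then $x$ and $z$ differ in less than a $\Gamma^{-4}$ fraction of the coordinates. For $S$ to separate $z$ from a point $x\in S^\circ$, at least $L$ of these coordinates must lie in $I$. This has probability at most $\binom mL\Gamma^{-4L}\le\Gamma^{-2L}\le\nu$.

*(P5).* Since $s(x)$ is odd and $s(\sigma x)=-s(x)$, the set $S$ always separates $x$ and $\sigma x$. Also $D(x,\sigma x)\le2\sqrt{m/n}<t_B$. By Chebyshev's inequality, with probability at least $1-\eta$,

$$|s(x)|\le\sqrt{m/\eta}\le5L\eta^{-3/2}\le2r.\qquad∎$$

**Claim 4.10.** *In both Gaussian settings, there is a switch satisfying (P4) and (P5).*

*Proof.* Draw a direction $w$ of the kind not used for the windows: sparse for $p<2$ and dense for $p>2$. A fair coin decides whether $S$ is $\{x:\langle w,\pi x\rangle>0\}$ or its complement. Let $S^\circ=\{x:|\langle w,\pi x\rangle|\ge\eta/8\}$. Let $\sigma$ be the reflection in $w^\perp$, or the identity if $w=0$. This is a $\mu$-preserving involution.

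With probability $1-o(1)$ over $w$ and $x\gets\mu$, all of the following hold.

- $\|w\|_2^2\ge1/2$. Indeed, this variable has mean $1$ and variance at most $3/K$.
- $\pi x=x$ and $\pi\sigma x=\sigma x$, since both points are standard Gaussian and $k\ge\log n$.
- $0<|\langle w,x\rangle|\le k\|w\|_2/4$.
- If $w$ is sparse, it has at most $2K$ nonzero coordinates. If it is dense, then $\|w\|_\infty\le k/\sqrt n$.

*(P4).* The coin gives $\Pr[x\in S]=1/2$. When $\|w\|_2^2\ge1/2$, the density of $\langle w,x\rangle$ is at most $1$. Hence $\Pr[x\notin S^\circ]\le\eta/4+o(1)\le\eta$.

For $S$ to separate $z$ from a point $x\in S^\circ$, we need $|\langle w,\pi z-\pi x\rangle|\ge\eta/8$. If $D(x,z)<t_B$, Lemma 4.6 bounds the probability of this by $2e^{-\eta^2\Gamma^4/512}+e^{-k^2}\le\nu$.

*(P5).* Assume the four listed events. Then $S$ separates $x$ and $\sigma x$. The vector $v=\sigma x-x$ is a multiple of $w$ with $\|v\|_2\le k/2$, so $D(x,\sigma x)\le k/\sqrt n<t_B$. For $p<2$,

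$$\|v\|_p\le\|v\|_1\le\sqrt{2K}\cdot k/2\le\Gamma^8=r .$$

For $p>2$,

$$\|v\|_p\le n^{1/p}\,\|v\|_2\,\frac{\|w\|_\infty}{\|w\|_2}\le k^2n^{1/p-1/2}\le r.\qquad∎$$

**Claim 4.11.** *In every setting, there is an address satisfying (P6).*

*Proof.* Take $k$ disjoint blocks of $b$ coordinates, and let the address record the signs of the block sums. For $p>2$ take $b=1$. Otherwise take an odd $b$ between $n/(2k)$ and $n/k$. The address is uniform on $\{0,1\}^k$.

Within $\mathrm{Ball}_R(x)$, a block sum changes by at most $2R$ on the cube, and by at most $b^{1-1/p}R$ in Gaussian space. So its sign can change with probability at most $(2R+1)/\sqrt b$ in the first case, and at most $b^{1/2-1/p}R$ in the second. In every setting this is $O(\sqrt k\,R/\Lambda)$. A union bound over the blocks gives $O(k^{3/2}\Gamma^{-15})\le\eta$. ∎

*Proof of Theorem 3.1.* Claims 4.8 to 4.11 provide the promised sets. By Claims 4.3 and 4.5, items 1 and 2 hold together with probability at least $1/2$.

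*Size.* The expected total number of windows is $2^k\lambda\Gamma^{7L}(1+\Gamma^{4L})=q^{O(1)}$. With probability $1-o(1)$, the actual number is $q^{O(1)}$ and all the Gaussian coefficients have absolute value at most $q$. Each linear form in $\pi x$ then has a range of length $q^{O(1)}$. So each condition on a phase says that a linear form lies in one of $q^{O(1)}$ intervals. Switches and address bits are threshold functions of $\pi x$. The remaining operations are AND, OR, negation and parity, which have constant-depth threshold circuits of polynomial size. Thus all three items hold with probability at least $1/2-o(1)\ge1/3$.

*Stateful simulation.* The fast windows of a table form a Poisson process, and its restrictions to disjoint families of windows are independent. For each address queried so far, the simulator stores the units whose fast window contains an earlier query to that table.

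On a new query $z$, it draws a Poisson number of fast windows, with mean $\lambda$, each conditioned on containing $z$. To draw one, it samples the directions and then chooses the phases of $z$ uniformly in $[0,\omega_A)$. It discards the windows that contain an earlier query to the table, and stores the others as new units. This samples exactly the part of the process that contains $z$ and misses all earlier queries.

For each stored unit that is active at $z$, the simulator samples gates in the same way, with mean $1$. Here it discards the slow windows that contain an earlier query at which that unit was active. It now knows all units and gates active at $z$, so it can output $c(z)$. After $j$ queries it has stored $O(\lambda j^2)$ objects in expectation, each described by $O(n^2)$ real numbers. ∎

## 5 Conclusion and Some Questions

On product distributions, efficient black-box attackers achieve the bound given by concentration of measure. We showed that on some tasks they achieve almost nothing more, even though an unbounded attacker defeats every classifier with a nearly constant number of bit flips. A gap of polynomial size also occurs in Gaussian space under every $\ell_p$ norm with $p\ne2$. Two questions remain open.

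**One fixed polynomial size?** Our stateless classifier grows with the query bound, and only the stateful one runs in a fixed polynomial time. A pseudorandom function would shorten its description, but it would not help to list the few windows that contain a given point. Does a standard assumption give a superpolynomial family of pseudorandom windows for which a secret key allows such listing?

**White-box attackers?** Can a separation between all classifiers and computationally robust ones hold on the uniform distribution when the attacker receives the classifier's code? The pruning in Claim 4.4 changes the classifier only on points that the attacker cannot find, so obfuscation is a natural tool to try. This approach would first require an answer to the previous question.
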